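# A Short Proof of the Uniform Error Bound for Alternating Circulant Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating circulant random features approximate a semigroup kernel by mixing the columns of independent circulant matrices. Mukuta, Ushiku, and Harada bounded their uniform error using a net, two concentration inequalities, a gradient estimate from earlier work, and an optimization of the net radius. In this paper, we prove the bound by applying Bernstein's inequality on one ball and choosing that ball at random. We recover the published constants, and we obtain a stronger bound whose exponential rate is larger by the factor $(d+2)/2$. The published inequality needs a nondegeneracy condition that was left unstated, as we show by a counterexample. Our stronger bound needs no such condition. We also derive the exact covariance of every pair of features without matrix computations.

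## 1 Introduction

Random features replace a kernel by an inner product of explicit vectors, so that linear algorithms can be used on large datasets. The replacement is justified by showing that, with high probability, the error is small for all inputs at once.

For semigroup kernels, Mukuta, Ushiku, and Harada (2018), hereafter MUH, introduced the fast construction called alternating circulant random features. Their analysis has two principal results. Their Theorem 3 gives the covariance of two adjacent features. Their Theorem 4, which we regard as the main theorem, bounds the uniform error.

The proof of Theorem 4 controls two bad events: a large error at a point of a net, and a large gradient of the error anywhere in the domain. The bound on the second event is imported from Yang et al. (2014). It does not decay with the number of features, so it must be balanced against the first by tuning the net.

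In this paper, we remove the second event and the net. On a small ball, the maximum and minimum of one block's kernel estimate are bounded random variables. They have almost the same mean and variance as the estimate at a single point, so Bernstein's inequality controls the whole ball at once. A randomly placed ball then catches the worst point with a probability given by a ratio of volumes.

Our contributions are as follows:

- We prove the uniform bound of MUH, with its constants, from a stronger inequality. The only result we quote, beyond basic analysis, is Bernstein's inequality.
- We prove their covariance formula by expanding a product. The proof covers all pairs of features.
- We show that the uniform bound as printed fails in a degenerate range, and we determine the best dimension-free threshold for excluding that range.

## 2 Background

Let $p_1$ be a probability distribution on $\mathbb{R}_+=[0,\infty)$, and let $p$ be its $d$-fold product. The associated semigroup kernel takes the value $k(x+y)$ at $x,y\in\mathbb{R}_+^d$, where

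$$k(z)=E_{w\sim p}[e^{-w^tz}]=\prod_{j=1}^d k_1(z_j),\qquad k_1(u)=E_{w\sim p_1}[e^{-wu}]. \tag{1}$$

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, Chapter 2). If $\bar X$ is the average of $s$ independent copies of a $[0,1]$-valued variable $X$, then for $u>0$ each of the events $\bar X\ge E[X]+u$ and $\bar X\le E[X]-u$ has probability at most

$$\exp\left(-\frac{su^2}{2(\mathrm{Var}[X]+u/3)}\right). \tag{2}$$

## 3 Related Work

In this section, we describe the earlier proofs and the sources of the ideas we use. Table 1 compares the two proofs of the uniform bound.

Table 1: Ingredients of the proofs of the uniform bound.

| Ingredient | MUH | This paper |
|---|---|---|
| Concentration | Hoeffding and Bernstein | Bernstein |
| Continuity | Quoted tail bound for the supremum of the gradient of the error | Mean value theorem for $e^{-u}$ |
| Passage to the whole domain | Covering number and union bound over a net | Volume ratio of two balls |
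| Radius | Optimized to balance two failure probabilities | Fixed at the start |

**Net Arguments** Rahimi and Recht (2007) analyzed random Fourier features with a net and Markov's inequality for the Lipschitz constant of the error. Yang et al. (2014) carried this method over to random Laplace features, and Sutherland and Schneider (2015) refined it with Bernstein's inequality. MUH follow the latter two papers. The Lipschitz step requires care, because the point where the gradient of the error is largest is itself random (Sriperumbudur and Szabó 2015, footnote 3).

**Empirical Processes** For Fourier features, Sriperumbudur and Szabó (2015) obtained optimal rates, with no factor $d+2$ in the exponent. Their proof uses McDiarmid's inequality, symmetrization, and Dudley's entropy bound, and their bound does not adapt to the variance of the features. We use only the older idea of bracketing a Lipschitz family between an upper and a lower function (van der Vaart 1998, Example 19.7).

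**Volume Arguments** Shrinking a convex set toward an extremal point and comparing volumes is the device used by Blum and Kalai (1999) to analyze universal portfolios. We use it in place of a net.

**Potts Model** MUH compute the covariance by conditioning on the column choices and diagonalizing a product of $m\times m$ matrices. They also describe the cycles that arise for nonadjacent features. We keep the conditioning and the cycles, and replace the matrices by the expansion of Fortuin and Kasteleyn (1972). The resulting identity on a cycle is known for the Potts model (Sokal 2005, Example 2.2 and Theorem 2.3), and we include its proof.

## 4 Alternating Circulant Random Features

We first recall the construction of MUH and then analyze it.

### 4.1 Method

Coordinate indices are taken modulo $d$. Draw weights $w_j^{(l)}\sim p_1$ for $1\le j\le d$ and $1\le l\le m$, and uniform labels $l_1,\dots,l_d\in\{1,\dots,m\}$, all independently. One block is the $d\times d$ matrix

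$$W_{ij}=w^{(l_j)}_{i-j+1}. \tag{3}$$

The entries of a row have distinct subscripts, so every row has distribution $p$. Hence the block estimate

$$G(z)=\frac1d\sum_{i=1}^d e^{-(Wz)_i} \tag{4}$$

lies in $[0,1]$ and has mean $k(z)$. With $g(z;i,j)=E[e^{-(Wz)_i}e^{-(Wz)_j}]$, its variance is

$$\mathrm{Var}[G(z)]=\frac1{d^2}\sum_{i,j=1}^d g(z;i,j)-k(z)^2. \tag{5}$$

For output dimension $D=sd$, the feature vector $\Psi(x)$ stacks $D^{-1/2}e^{-Wx}$ over $s$ independent blocks. Thus, $\langle\Psi(x),\Psi(y)\rangle=\bar G(x+y)$, where a bar denotes the average over the blocks.

### 4.2 Analysis

We first compute $g$, which determines all covariances, and then prove the uniform bound. The two proofs are independent.

**Theorem 1.** *Fix $z\in\mathbb{R}_+^d$ and indices $i,\delta$. Put $b_j=k_1(z_j)k_1(z_{j+\delta})$ and $c_j=k_1(z_j+z_{j+\delta})-b_j$. Then*

$$g(z;i,i+\delta)=\prod_{\Gamma}\left(\prod_{j\in\Gamma}\Big(b_j+\frac{c_j}{m}\Big)+(m-1)\prod_{j\in\Gamma}\frac{c_j}{m}\right), \tag{6}$$

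*where $\Gamma$ ranges over the cycles of the permutation $j\mapsto j+\delta$.*

For $i=d$ and $\delta=1$ there is one cycle, and Eq. (6) is Theorem 3 of MUH. The cases $\delta=0$ and $m=1$ give their Theorems 1 and 2.

*Proof.* By Eq. (3),

$$(Wz)_i+(Wz)_{i+\delta}=\sum_{j=1}^d\left(w^{(l_j)}_{i-j+1}z_j+w^{(l_{j+\delta})}_{i-j+1}z_{j+\delta}\right).$$

Given the labels, the summands are independent. Therefore $g(z;i,i+\delta)=E[\prod_j(b_j+c_jI_j)]$, where $I_j$ is the indicator of $l_j=l_{j+\delta}$. Different cycles use different labels, so the expectation factors over the cycles.

Expand the product on one cycle $\Gamma$. For a proper subset $S\subset\Gamma$, the edges $(j,j+\delta)$ with $j\in S$ form disjoint paths, so $E[\prod_{j\in S}I_j]=m^{-|S|}$. For $S=\Gamma$, the expectation is $m\cdot m^{-|\Gamma|}$. Thus, we may replace every $I_j$ by $1/m$, provided that we count the term $S=\Gamma$ another $m-1$ times. This gives Eq. (6). □

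Next, we turn to the uniform bound. Let $R>0$ and $r\ge0$, and let $\mathcal{M}\subset\mathbb{R}^d$ be a nonempty set of vectors with $\|x\|_2\le R$ and $x_j\ge r$ for all $j$. For $\epsilon>0$, the parameters of MUH are

$$L=E_{w\sim p_1}[w^2e^{-2rw}],\qquad \sigma^2=\sup_{x,y\in\mathcal{M}}\mathrm{Var}[G(x+y)],\qquad \alpha=\min\Big(1,\,4\sigma^2+\frac{2\epsilon}3\Big).$$

We assume $L<\infty$, since their bound is otherwise vacuous, and we abbreviate

$$K=\frac{32R\sqrt{dL}}{\epsilon},\qquad q=e^{-s\epsilon^2/(2\alpha)},\qquad C_d=\Big(\frac d2\Big)^{\frac2{d+2}}+\Big(\frac2d\Big)^{\frac d{d+2}}.$$

**Theorem 2.** *The probability $P_\epsilon=P\big[\sup_{x,y\in\mathcal{M}}|\langle\Psi(x),\Psi(y)\rangle-k(x+y)|\ge\epsilon\big]$ satisfies*

$$P_\epsilon\le 2\max(1,K)^d\,q. \tag{7}$$

*In particular, if $K\ge1$, then*

$$P_\epsilon\le C_d\,(16R)^{\frac{2d}{d+2}}\,e^{-\frac{\epsilon^2D/d}{\alpha(d+2)}}\left(\frac{4dL}{\epsilon^2}\right)^{\frac d{d+2}}. \tag{8}$$

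Eq. (8) is Theorem 4 of MUH. They do not state the condition $K\ge1$, but Section 5 shows that the inequality is false without it.

*Proof.* Let $f=\bar G-k$, and let $Z$ be the closure of $\mathcal{M}+\mathcal{M}$. By continuity and compactness, $\mathrm{Var}[G(z)]\le\sigma^2$ on $Z$, and $P_\epsilon$ is the probability that $|f(z)|\ge\epsilon$ for some $z\in Z$. Since $|f|\le1$, we may assume $\epsilon\le1$. Put $\lambda=1/\max(1,K)$.

*One ball.* For $v\in\mathbb{R}^d$, let $A_v$ be the event that $|f|\ge\epsilon$ somewhere on $B=\{z\in Z:\|z-v\|_2\le4R\lambda\}$. We claim that $P[A_v]\le2q$. We may assume that $B$ is nonempty. Let $G^+$ and $G^-$ be the maximum and minimum of $G$ on $B$.

For a row $w$ of $W$, we have $w^tz\ge2r\|w\|_1$ on $Z$. By the mean value theorem, $e^{-w^tz}$ therefore varies over $B$ by at most $8R\lambda\|w\|_2e^{-2r\|w\|_1}$. Averaging over the rows and using the convexity of the square, we get

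$$E[(G^+-G^-)^2]\le(8R\lambda)^2\sum_{j=1}^dE_{w\sim p}\big[w_j^2e^{-4r\|w\|_1}\big]\le(8R\lambda)^2dL\le(\epsilon/4)^2. \tag{9}$$

For every $z\in B$, we have $G^-\le G(z)\le G^+$, so Eq. (9) gives

$$|E[G^\pm]-k(z)|\le\epsilon/4,\qquad \mathrm{Var}[G^\pm]\le2\sigma^2+2(\epsilon/4)^2. \tag{10}$$

By the first inequality, $A_v$ forces $\overline{G^+}\ge E[G^+]+3\epsilon/4$ or $\overline{G^-}\le E[G^-]-3\epsilon/4$. By the second, and because a $[0,1]$-valued variable has variance at most $1/4$,

$$\mathrm{Var}[G^\pm]+\frac\epsilon4\le\min\Big(\frac12,\,2\sigma^2+\frac{3\epsilon}8\Big)\le\frac{9}{16}\alpha.$$

Eq. (2) with $u=3\epsilon/4$ now proves the claim.

*A random ball.* Choose $v$, independently of the blocks, uniformly from the ball $Q=\{v:\|v\|_2\le2R\}$, which contains $Z$. If $|f(z)|\ge\epsilon$ at some $z\in Z$, then $A_v$ occurs for every $v\in(1-\lambda)z+\lambda Q$, because such points are within $4R\lambda$ of $z$. This set lies in $Q$ and has the fraction $\lambda^d$ of its volume. By Fubini's theorem,

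$$\lambda^dP_\epsilon\le E_v\big[P[A_v]\big]\le2q,$$

which is Eq. (7).

*The published form.* The right side of Eq. (8) equals $C_d(K^dq)^{2/(d+2)}$. Since $P_\epsilon\le1$, for $K\ge1$ we have

$$P_\epsilon\le P_\epsilon^{2/(d+2)}\le(2K^dq)^{2/(d+2)}.$$

Finally, $C_d^{(d+2)/2}=\frac d2\left(1+\frac2d\right)^{(d+2)/2}\ge d+1\ge2$ by Bernoulli's inequality. □

## 5 The Degenerate Range

In this section, we show that the condition $K\ge1$ cannot be relaxed to $K\ge\kappa$ for any constant $\kappa<1$. We then check that Theorem 2 retains everything the original argument gives.

**Theorem 3.** *For every $\kappa\in(0,1)$, there is an instance with $K=\kappa$ in which Eq. (8) is false.*

*Proof.* Since $C_d\to1$, we can fix $d$ with $C_d\kappa^{2d/(d+2)}<1$. Take any $m$, and put $D=d$, $r=1/2$, and $\epsilon=2^{-d-1}$. Let $p_1$ be uniform on $[0,1/T]\cup[T,T+1/T]$. Choose $R$ so that $K=\kappa$, and let $\mathcal{M}$ consist of all $x$ with $\|x\|_2\le R$ and all $x_j\ge r$. The right side of Eq. (8) is then less than $1$.

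As $T\to\infty$, we have $L\to0$ and hence $R\to\infty$. Thus, $x=(1/2,\dots,1/2)$ belongs to $\mathcal{M}$ for large $T$. At $z=2x$, every $e^{-(Wz)_i}$ is within $o(1)$ of $0$ or $1$, uniformly over all outcomes. Hence $G(z)$ is within $o(1)$ of a multiple of $1/d$. On the other hand, $k(z)\to2^{-d}$, and every multiple of $1/d$ is at distance at least $2^{-d}=2\epsilon$ from this limit. Therefore $P_\epsilon=1$ for large $T$. □

The failure comes from the last step of the original proof, which minimizes the bound

$$P_\epsilon\le2\Big(\frac{16R}{\gamma}\Big)^dq+\Big(\frac{K\gamma}{16R}\Big)^2 \tag{11}$$

over all $\gamma>0$. The factor $(16R/\gamma)^d$ bounds the size of a nonempty net, so it is valid only for $\gamma\le16R$.

Eq. (7) implies Eq. (11) for every such $\gamma$ and every $K$. Indeed, if $16R/\gamma\le K$, then the second term is at least $1$, and otherwise $16R/\gamma\ge\max(1,K)$. For $K<1$, Eq. (7) gives the uniform bound $2q$ with no covering factor at all.

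## 6 Conclusion

We gave short proofs of the covariance formula and the uniform error bound for alternating circulant random features. The first expands a product of indicators, and the second applies Bernstein's inequality on one random ball. The published uniform bound holds under the condition $K\ge1$, which cannot be dropped. Up to a constant factor, it is the $2/(d+2)$-th power of the stronger bound in Eq. (7).
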